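# A SHORT CONVERGENCE PROOF FOR A NONMONOTONE HYBRID METHOD FOR NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of the global convergence theorem for Gasparo's hybrid method, which couples nonmonotone finite-difference Newton steps with coordinate search. As in the original analysis, the initial level set is compact, and the Jacobian is continuous and nonsingular on an open set containing it. One local estimate, used twice, shows both that the search radius is halved only finitely often and that the iterates converge to a solution. No convergence theorem for direct search and no a priori bound on the inverse iteration matrices is needed. The same estimate gives a superlinear rate, which is quadratic when the Jacobian is Lipschitz continuous near the limit.

*Keywords*: Nonlinear systems; hybrid methods; nonmonotone line-search; coordinate search; global convergence

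## 1. INTRODUCTION

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ have Jacobian $J$. A Newton-like method for the system

$$F(x)=0 \tag{1}$$

moves from $x_k$ along $d_k=-H_k^{-1}F(x_k)$, where $H_k$ approximates $J(x_k)$, and judges the step by the merit function

$$M(x)=\tfrac12\|F(x)\|^2 .$$

When $H_k$ is built from differences, the points sampled for that purpose can also serve as trial points of a coordinate search if the Newton-like step is rejected. Couplings of this kind go back at least to Polak [10]. They include the Switching-method of Bellavia, Gasparo and Macconi [1], and later methods for smooth and semismooth systems ([6,7,8]). Gasparo's $H$-method [4] develops the scheme of [1] and adds the nonmonotone rule of Grippo, Lampariello and Lucidi [5]. The main result of [4], Theorem 2.1, is that its iterates converge to a solution of (1) under the assumptions recalled in Section 2. The proof treats two cases, one by adapting a theorem of [1] and the other by means of nested subsequences.

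This paper gives a direct proof with no division into cases. Several of its ingredients are classical. The lattice argument and the stationarity of limits of unsuccessful coordinate searches belong to direct search theory ([9,12]). The local estimate is the usual one for the finite-difference Newton method ([2, Section 5.4]). Passing from one regular cluster point to convergence of the whole sequence is a familiar device for Newton methods ([3,11]). All these facts are proved here. The simplification comes from using the local estimate at the beginning of the global argument as well as at its end, and from reducing the nonmonotone rule to one inequality for an upper limit.

Section 2 contains the method and the proofs, and Section 3 compares them with those of [4]. Throughout, $\|\cdot\|$ is the euclidean norm or the matrix norm it induces, and $e_1,\dots,e_n$ is the standard basis of $\mathbb{R}^n$.

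## 2. THE *H*-METHOD

The data are $x_0\in\mathbb{R}^n$, a radius $\varepsilon_0>0$, a number $\theta\in(0,1)$ and integers $B_\lambda,q\ge0$. For $\rho\neq0$, let $H(x,\rho)$ be the matrix with columns $(F(x+\rho e_j)-F(x))/\rho$. The reference values are

$$R_k=\max\{M(x_i):\ \max(0,k-q)\le i\le k\}. \tag{2}$$

The method of [4] repeats the following *pass*, and stops if it reaches a solution of (1).

### One Pass of the *H*-method

0. The current point is $x_k$ and the current radius is $\varepsilon_k$.
1. For $\rho=\varepsilon_k$, and then for $\rho=-\varepsilon_k$, try the following in order. The pass ends as soon as $x_{k+1}$ and $\varepsilon_{k+1}$ are defined.

   *Newton-like (NL) iteration.* If $H_k=H(x_k,\rho)$ is nonsingular, put $d_k=-H_k^{-1}F(x_k)$ and look for the largest $\lambda_k\in\{1,2^{-1},\dots,2^{-B_\lambda}\}$ with
   $$M(x_k+\lambda_kd_k)\le(1-\theta\lambda_k)R_k. \tag{3}$$
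   If there is one, put $x_{k+1}=x_k+\lambda_kd_k$ and
   $$\varepsilon_{k+1}=\min\{\varepsilon_k,\ \|x_{k+1}-x_k\|,\ \|F(x_{k+1})\|\}. \tag{4}$$

   *Direct search (DS) iteration.* If $\min_jM(x_k+\rho e_j)<M(x_k)$, let $x_{k+1}$ be a point $x_k+\rho e_j$ attaining the minimum, and put $\varepsilon_{k+1}=\varepsilon_k$.
2. *Halving.* If all four attempts fail, keep $x_k$ and replace $\varepsilon_k$ by $\varepsilon_k/2$.

Thus every pass is an *NL* iteration, a *DS* iteration or a halving. The radius never increases, and it stays positive until a solution is reached.

The assumptions of [4] are:

A1) $C=\{x: M(x)\le M(x_0)\}$ is a compact subset of an open convex set $D$;

A2) the set of solutions of (1) in $C$ is finite and nonempty;

A3) $F$ is of class $C^1$ on $D$;

A4) $J(x)$ is nonsingular at every $x\in D$.

The wording of A1) in [4] is "bounded". Closedness is implicit there, since it is used to bound $J^{-1}$ on $C$. It is automatic when $F$ is continuous on $\mathbb{R}^n$, and the theorem is false without it (see Section 3). We shall use neither A2) nor the convexity of $D$.

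If $G$ is $F$ or $M$, and $\bar x\in D$, then A3) gives

$$\frac{G(x+\rho e_j)-G(x)}{\rho}=\int_0^1\partial_jG(x+t\rho e_j)\,dt\ \longrightarrow\ \partial_jG(\bar x)\quad\text{as }(x,\rho)\to(\bar x,0),\ \rho\ne0. \tag{5}$$

LEMMA 2.1 *Assume A3) and A4), and let $x^*\in D$ solve (1). There is $\delta>0$ such that every pass with $0<\|x_k-x^*\|<\delta$ and $\varepsilon_k<\delta$ is an NL iteration with $\lambda_k=1$, and*

$$\|x_{k+1}-x^*\|\le\tfrac12\|x_k-x^*\|,\qquad M(x_{k+1})\le(1-\theta)M(x_k).$$

*Proof* Let $(x,\rho)\to(x^*,0)$ with $x\ne x^*$ and $\rho>0$. By (5), $H=H(x,\rho)$ tends to the nonsingular matrix $A=J(x^*)$, so eventually $H^{-1}$ exists and is bounded. The point $y=x-H^{-1}F(x)$ satisfies

$$y-x^*=H^{-1}\Big[(H-A)(x-x^*)-\big(F(x)-A(x-x^*)\big)\Big]=o(\|x-x^*\|). \tag{6}$$

Since $A$ is nonsingular, $\|F(z)\|$ lies between two positive multiples of $\|z-x^*\|$ for $z$ near $x^*$. Hence $M(y)=o(M(x))$. We can therefore choose $\delta$ so that $\|y-x^*\|\le\frac12\|x-x^*\|$ and $M(y)\le(1-\theta)M(x)$ whenever $0<\|x-x^*\|<\delta$ and $0<\rho<\delta$. As $M(x_k)\le R_k$, the first attempt of the pass then satisfies (3) with $\lambda_k=1$. □

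THEOREM 2.1 *Assume A1), A3) and A4). Then the $H$-method either stops at a solution of (1), or generates an infinite sequence $\{x_k\}$ converging to a solution of (1).*

*Proof* Suppose that the method does not stop, so that no iterate is a solution. Both kinds of iteration give $M(x_{k+1})\le R_k$. By induction, all iterates lie in $C$.

(a) *There are finitely many halvings.* Otherwise the radius tends to zero, and along some infinite sequence of halving passes the current point $x$ tends to some $\bar x\in C$. At such a pass, with radius $\varepsilon$, we have $M(x\pm\varepsilon e_j)\ge M(x)$ for every $j$. Using (5) with $\rho=\varepsilon$ and with $\rho=-\varepsilon$, we get

$$0=\nabla M(\bar x)=J(\bar x)^TF(\bar x).$$

Thus $F(\bar x)=0$ by A4). By Lemma 2.1 these passes are eventually *NL* iterations, a contradiction. In particular, the sequence $\{x_k\}$ is infinite.

(b) *There are infinitely many NL iterations.* Otherwise, by (a), all passes from some iterate $x_K$ on are *DS* iterations with one fixed radius $\varepsilon$. The subsequent iterates then lie in the finite set $C\cap(x_K+\varepsilon\mathbb{Z}^n)$ and have strictly decreasing values of $M$, which is impossible.

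(c) *$M(x_k)$ tends to zero.* Put $L=\limsup M(x_k)<\infty$ and $\alpha=1-\theta2^{-B_\lambda}<1$. By (2), $\limsup R_k=L$. For large $k$, let $x_p\mapsto x_{p+1}$ be the last *NL* iteration with $p<k$. Since *DS* iterations decrease $M$, (3) gives

$$M(x_k)\le M(x_{p+1})\le\alpha R_p .$$

By (b), $p\to\infty$ as $k\to\infty$. Hence $L\le\alpha L$, that is, $L=0$.

(d) *The iterates converge.* Let $x^*\in C$ be a cluster point of $\{x_k\}$. Then $F(x^*)=0$ by (c), and $\varepsilon_k\to0$ by (b), (c) and (4). So some pass satisfies the hypotheses of Lemma 2.1. By induction every later pass does too, and each of them reduces the distance to $x^*$ by at least one half. Therefore $x_k\to x^*$. □

The rate of convergence, which is the subject of Theorem 2.2 of [4], follows from the same argument.

THEOREM 2.2 *Assume A1), A3) and A4), and let the $H$-method generate an infinite sequence $\{x_k\}$, with limit $x^*$. For all large $k$, iteration $k$ is an NL iteration with $\lambda_k=1$ and $M(x_{k+1})<M(x_k)$. The convergence is superlinear. It is quadratic if $J$ is Lipschitz continuous near $x^*$, in particular if $F$ is of class $C^2$ on $D$.*

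*Proof* By (d), Lemma 2.1 and (6) apply to all sufficiently late passes. This proves everything except the quadratic rate. Put $r_k=\|x_k-x^*\|$. For large $k$, (4) gives $\varepsilon_k\le\|F(x_k)\|=O(r_k)$. If $J$ is Lipschitz continuous near $x^*$, the integral in (5) gives $H_k-A=O(r_k+\varepsilon_k)=O(r_k)$, and Taylor's formula gives $F(x_k)-A(x_k-x^*)=O(r_k^2)$. The identity in (6) now yields $r_{k+1}=O(r_k^2)$. □

## 3. COMPARISON WITH THE ORIGINAL PROOF

The only earlier proof of Theorem 2.1 known to us is the one in [4]; the other papers cited above concern different algorithms. The present argument removes four parts of the analysis in [4].

1. *The direct search case.* When all late iterations are *DS* iterations, [4] obtains convergence by appealing to a modification of Theorem 3.1 of [1]. Steps (a) and (b) show that this case cannot occur, so convergence of coordinate search never has to be proved. Step (a) also shows that every iteration terminates.

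2. *The nested subsequences.* In the other case, [4] follows the indices $k(j)$ of the *NL* iterates, the indices $l(j)$ at which the maxima in (2) are attained, and two further indices linking them. Step (c) replaces this by $L\le\alpha L$. It uses neither the maximizing indices nor the monotonicity of $R_k$.

3. *The passage from residuals to iterates.* In [4], a uniform bound on $\|H_k^{-1}\|$ is used to obtain $\|x_{k+1}-x_k\|\to0$. The conclusion then rests on A2) and, implicitly, on Ostrowski's result that a bounded sequence with vanishing steps and finitely many cluster points converges. Step (d) needs only one cluster point and the lemma already used in (a).

4. *The separate local analysis.* For Theorem 2.2, [4] refers to the proof of Theorem 3.3 of [1]. Here identity (6) serves both theorems.

Finally, we check that closedness of $C$ has to be part of A1), so that making it explicit does not weaken the theorem. Take a smooth unit-speed plane curve $\gamma$ with $\gamma(s)=(s,0)$ for $s\le2$ and $\gamma(\ell)=0$ for some $\ell>2$. Let $\nu$ be its left unit normal. For small $\tau\in(0,1)$, the map $(s,t)\mapsto\gamma(s)+t\nu(s)$ has a nonsingular Jacobian, and hence finitely many zeros, on the closure of $D=(0,\ell+1)\times(-\tau,\tau)$. Let $F$ equal this map on $D$ and the constant $(2,0)$ elsewhere. With $x_0=(1,0)$, all of A1)–A4) hold except that $C$ is not closed. If $\varepsilon_0<\tau$ and $B_\lambda\ge1$, then every pass has $H_k=I$, rejects the full step and accepts the half step. Thus $x_k=2^{-k}x_0\to0$, although $F(0)\ne0$.

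## 4. CONCLUSIONS AND PERSPECTIVES

Under A1), A3) and A4), the convergence of the $H$-method follows from one local estimate, the finiteness of a bounded part of a lattice, and one inequality for an upper limit.

The formula for $d_k$ enters the proof of Theorem 2.1 only through Lemma 2.1. The proof therefore also covers the step control in the implementation of [4], which caps $\|d_k\|$ at a fixed positive length and is inactive in the lemma once $\delta$ is small. For any other choice of direction, such as the tensor steps suggested in [4], it would suffice to establish the conclusion of that lemma.
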